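# Active learning of tree tensor networks for dependent inputs with a Lipschitz latent structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a function of $d$ dependent random variables by tree tensor networks, using point evaluations. The inputs are assumed to be coordinatewise functions of $\Psi(g)+G$, where $g$ and $G$ are independent standard Gaussian vectors and $\Psi$ is $L$-Lipschitz. This covers well-conditioned Gaussian copulas, smoothed strongly log-concave measures, and Ising models whose interaction matrix has spectral width below one. We show that it is enough to evaluate the function on product grids drawn around a single random centre.

Fix $L$. For any square-integrable function, a number of evaluations polynomial in $d$, the rank, the feature dimension and $1/\delta$ yields a surrogate whose error at a random input is, with probability $1-\delta$, within a polynomial factor of the best $L^2$ error of a tensor train. This surrogate is evaluated by linear programming. Another algorithm of polynomial cost takes a binary dimension tree and an upper bound on the best error, and returns a tree tensor network with the prescribed ranks. Its error exceeds that bound by at most a factor exponential in the depth, again with probability $1-\delta$. Neither result assumes incoherence or a gap between singular values. The exponents are $O(1+L^2)$, and under a standard cryptographic assumption no algorithm is polynomial in both $d$ and $L$.

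**Keywords:** tree tensor networks, active learning, dependent inputs, quasi-optimality, norming sets, exchangeable couplings

## 1. Introduction

A central task of uncertainty quantification is to replace an expensive model $u(X_1,\dots,X_d)$ by a surrogate built from a limited number of evaluations. The surrogate must be accurate under the law $\mu$ of the input vector $X$. In many applications the components of $X$ are dependent, and $\mu$ is given by a copula, a random field or a generative model.

Tree tensor networks are a standard approximation tool when $d$ is large [15]. They are defined by a tree $T$ of subsets of $D=\{1,\dots,d\}$ and by the requirement that, for each $\alpha\in T$,
$$v(x)=\sum_{k=1}^r v^\alpha_k(x_\alpha)\,v_k^{\alpha^c}(x_{\alpha^c}).\tag{1}$$
Tensor trains correspond to the sets $\alpha=\{1,\dots,k\}$. This definition does not involve $\mu$, but the guarantees available for learning algorithms do.

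A first family of methods minimizes an empirical risk over random samples. Risk bounds are known for exact minimizers [17], but no efficient way of computing these is known. A second family evaluates $u$ on product grids. It includes cross approximation [2, 20], which has been analysed in the maximum and Frobenius norms [21, 22, 23], and higher-order principal component analysis [19].

Haberstich, Nouy and Perrin [14] combine the latter with optimal weighted least squares. They prove quasi-optimality in expectation, with a constant exponential in the depth of $T$, under a hypothesis on the empirical principal subspaces. They also point to learning algorithms with guarantees as an open problem. Their analysis requires $\mu$ to be a product measure.

More recently, Golowich, Liu and Shetty [12] learned sequence models of approximately low logit rank from queries. Their hypothesis controls the approximation error for independently drawn pasts and futures. The agnostic algorithms of [7, 8] use copies of a quantum state and the tensor product Hilbert norm. Under dependent high-temperature measures, classes with low-degree polynomial approximations can be learned [9, 10], but a function of rank one need not have such an approximation.

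Dependence is a real obstacle for grid methods. Let the pairs $(X_\nu,X_{\nu+d/2})$ be independent of each other, each made of standard Gaussians with correlation $1/2$. Let $u$ be the indicator of $\sum_{\nu\le d/2}x_\nu x_{\nu+d/2}>d/8$. Then $u$ is within $e^{-cd}$ of the constant $1$ in $L^2_\mu$. Yet if the two halves of $x$ are drawn independently from their marginals, $u(x)=0$ with probability at least $1-e^{-cd}$. A grid built from the marginals thus sees the wrong function, although the covariance matrix has condition number $3$.

In this work we obtain guarantees for the class $\mathcal M(L)$ of Definition 2.1, which contains this example. Such a measure is a mixture of product measures $\mu_z$. We draw one component $\mu_Z$ and take all evaluation points from it. In high dimension, $\mu_Z$ may be almost singular with respect to $\mu$. We prove that a sample from $\mu_Z$ nevertheless controls any fixed $k$-dimensional function space at most points of $\mu$, with a sample size and a constant polynomial in $k$ and independent of $d$ (Theorem 2.3). For fixed $L$ this has two consequences, both valid outside an event of prescribed probability $\delta$.

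- On any binary tree, and given a tolerance, a tree tensor network with the prescribed ranks can be learned at polynomial cost, with an error constant exponential in the depth (Theorem 3.2).
- For tensor trains, the cost and the constant are both polynomial (Theorem 4.1 and Corollary 4.2). Here the surrogate is defined by linear programs and is not itself a tensor train. The same holds for every binary tree when the rank is bounded.

To our knowledge, these are the first polynomial-cost quasi-optimality results for tensor networks under general well-conditioned Gaussian copulas or high-temperature Ising measures. They make no assumption on the approximant beyond its format. In comparison with [14], they use many more evaluations and bound the error in probability only.

Section 2 introduces the measures and the extrapolation theorem. Sections 3 and 4 describe and analyse the two algorithms. Section 5 shows that the exceptional event cannot be removed, and that the cost cannot be polynomial in $L$ under a cryptographic assumption. The proofs are in the appendices.

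## 2. Sampling dependent variables around a random centre

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d\subset\mathbb R^d$, with $d\ge2$. For $\alpha\subset D$, we write $x_\alpha\in\mathcal X_\alpha$ for the variables indexed by $\alpha$, and $\alpha^c=D\setminus\alpha$. All functions are measurable and defined pointwise.

### 2.1 Measures with a Lipschitz latent structure

**Definition 2.1.** A probability measure $\mu$ on $\mathcal X$ belongs to $\mathcal M(L)$ if it is the law of a vector $X$ with
$$X_\nu=\chi_\nu(Y_\nu),\qquad Y=\Psi(g)+G.$$
Here $g\in\mathbb R^n$ and $G\in\mathbb R^d$ are independent standard Gaussian vectors, and $\Psi:\mathbb R^n\to\mathbb R^d$ is $L$-Lipschitz for the Euclidean norms. The integer $n$ and the maps $\chi_\nu:\mathbb R\to\mathcal X_\nu$ are arbitrary.

The dependence need not be sparse or related to any dimension tree. The following examples are verified in Appendix B.1.

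**Proposition 2.2.** *The following measures belong to $\mathcal M(L)$.*

1. *Product measures, with $L=0$.*
2. *Measures with arbitrary marginals and a Gaussian copula whose correlation matrix has condition number $\kappa$, with $L^2=\kappa-1$.*
3. *The law of $S+\sigma G$, where $S$ is independent of $G$ and has density $e^{-W}$ with $\nabla^2W\succeq aI$, $a>0$. Here $L^2=1/(a\sigma^2)$.*
4. *Ising measures $\mu(x)\propto\exp(\frac12x^{\mathsf T}\Gamma x+w^{\mathsf T}x)$ on $\{-1,1\}^d$, with $\Gamma$ symmetric and $\lambda_{\max}(\Gamma)-\lambda_{\min}(\Gamma)<\lambda<1$. Here $L^2=2\pi\lambda/(1-\lambda)$.*

### 2.2 The local product measure

The *centre* is the random vector $Z=\Psi(g')+\frac12G'$, where $(g',G')$ is an independent copy of $(g,G)$. For $z\in\mathbb R^d$, let $\mu_{z,\nu}$ be the law of $\chi_\nu(z_\nu+\frac{\sqrt3}2\xi)$, with $\xi$ a standard Gaussian variable. Set $\mu_{z,\alpha}=\bigotimes_{\nu\in\alpha}\mu_{z,\nu}$ and $\mu_z=\mu_{z,D}$. Since $\frac14+\frac34=1$,
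$$\mu=\mathbb E(\mu_Z).\tag{2}$$

A *local sample* on $\alpha$ is an indexed family of $N$ points drawn independently from $\mu_{Z,\alpha}$. All local samples share the same centre and are independent given $Z$. Take one point, with a fixed index, from a local sample on each block of a partition of $D$. By (2), the assembled point has law $\mu$.

The algorithms below need the maps $\chi_\nu$ and one draw of $Z$. They do not need $\Psi$. For an Ising measure with known parameters, $Z$ can be generated from one sample of $\mu$ (Appendix B.1).

### 2.3 Extrapolation from a local sample

Let $q$ be the smallest power of two with $q\ge\max(4,8L^2)$, and let $b=1+\log_2q$. Thus $q\le\max(4,16L^2)$ and $b\le q-1$.

**Theorem 2.3.** *Let $\mu\in\mathcal M(L)$, $\alpha\subset D$ and $F:\mathcal X_\alpha\to\mathbb R^k$. Let $p^1,\dots,p^N$ be a local sample on $\alpha$, and let $X\sim\mu$ be independent of the centre and of this sample. With probability at least $1-4kN^{-1/q}$, there exists $c\in\mathbb R^N$ such that*
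$$F(X_\alpha)=\sum_{i=1}^Nc_iF(p^i),\qquad \|c\|_1\le k^b.\tag{3}$$

On this event, $|f(X_\alpha)|\le k^b\max_i|f(p^i)|$ for every $f$ in the span of the components of $F$. No regularity or integrability is required, but $F$ must not depend on $Z$.

The proof is in Appendix B.2. A further point of $\mu_Z$ is exchangeable with the local sample, and so is usually a bounded combination of it. We then weaken the dependence between this point and $Z$ in $\log_2q$ steps, until they are independent. At each step we construct an exchangeable sequence in which one term has the new joint law with $Z$, and all the others have the previous one.

**Remark 2.4.** For $k=1$, the theorem is a statement of the same kind as reverse hypercontractivity [5]. That case shows that the order of $q$ is optimal for large $L$. Take one variable, with $\Psi(g)=Lg$, $\chi$ the identity and $F=\exp$. With probability at least $1/2$, all sample points lie below $Z+(\frac32\log 2N)^{1/2}$. The variable $X-Z$ is independent of this event, and is a centred Gaussian with variance at least $2L^2$. So (3) fails with probability at least $N^{-3/(8L^2)-o(1)}$ as $N\to\infty$.

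## 3. Learning tree tensor networks from local samples

### 3.1 Tree tensor networks

A binary dimension tree $T$ has root $D$ and the singletons as leaves. Each interior node is the disjoint union of its two sons. We write $l(\alpha)$ for the distance from $\alpha$ to the root, and $h=\max_\alpha l(\alpha)$ for the depth.

Let $V=V_1\otimes\dots\otimes V_d$, where $V_\nu$ is spanned by the components of a given map $\varphi^\nu:\mathcal X_\nu\to\mathbb R^m$. The set $\mathcal T_r^T(V)$ consists of the $v\in V$ that admit a representation (1) for every $\alpha\in T\setminus\{D\}$. The best approximation error is
$$e_p(u)=\inf_{v\in\mathcal T_r^T(V)}\|u-v\|_{L^p_\mu}.$$

Throughout Sections 3 and 4, we fix $\delta\in(0,1)$ and set
$$s=\max(r,m),\qquad N=\lceil(24ds/\delta)^q\rceil,\qquad B=r^b.\tag{4}$$
For $k\le s$, the failure probability in Theorem 2.3 is then at most $\delta/(6d)$.

Probabilities refer jointly to the centre, the local samples and an independent test point $X\sim\mu$. By Markov's inequality, a failure probability $\delta$ implies that, with probability at least $1-\sqrt\delta$, the surrogate satisfies the error bound outside a set of $\mu$-measure at most $\sqrt\delta$.

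### 3.2 Description of the algorithm

We use a computable version of the maximal volume principle [13], proved in Appendix A. The largest modulus of an entry of a matrix is denoted by $\|\cdot\|_{\max}$.

**Lemma 3.1.** *Given a matrix $M$ and $r\ge1$, polynomially many arithmetic operations suffice to compute a set $J$ of at most $r$ linearly independent columns, and a matrix $W$ with $\|W\|_{\max}\le2$, such that*
$$\|M-M_JW\|_{\max}\le2(r+1)^2\inf_{\operatorname{rank}M'\le r}\|M-M'\|_{\max}.$$

In particular, from any finite family of vectors we can extract a basis of its span in which all members have coordinates in $[-2,2]$. Following [1], we call it a *spanner*.

The algorithm selects nested sets of columns from the root to the leaves, as in [2]. It then builds the network from the leaves to the root. Instead of inverting the intersection matrices, it applies linear maps $R_\alpha$ that discard what lies below the current error level.

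> **Algorithm 1. Construction of a tree tensor network**
>
> **Inputs:** $u$, a centre $Z$, the tree $T$, the maps $\varphi^\nu$, $r$, $\delta$, a tolerance $\eta>0$.
> **Output:** $u^\star\in\mathcal T_r^T(V)$.
>
> 1. Set $K=301r^6B$ and $E_\alpha=2s^{b+1}K^{h-l(\alpha)}\eta$. Draw a local sample $P_\alpha$ on every node $\alpha\ne D$. Let $J_D$ consist of the empty tuple.
> 2. For each interior node $\alpha$ with sons $\beta,\gamma$, by increasing level, evaluate $u$ on $P_\beta\times P_\gamma\times J_\alpha$. Arrange the values in a matrix $M_\beta$ with rows $P_\beta$. Select $J_\beta\subset P_\gamma\times J_\alpha$ by Lemma 3.1, and set $A_\beta=u(P_\beta,J_\beta)$. Do the same for $\gamma$.
> 3. For each node $\alpha\ne D$, take a spanner in $\mathbb R^{J_\alpha}$ of the vectors $B\,u(p,J_\alpha)$, $p\in P_\alpha$, together with the scaled unit vectors $2E_\alpha \mathbf e_j$, $j\in J_\alpha$. Define $R_\alpha:\mathbb R^{J_\alpha}\to\mathbb R^{P_\alpha}$ as follows. If $B\,u(p,J_\alpha)$ was selected, $(R_\alpha f)_p$ is $B$ times the corresponding coordinate of $f$. Otherwise it is zero.
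> 4. For each leaf $\nu$, take a spanner of the vectors $\varphi^\nu(p)$, $p\in P_\nu$. Let $a^\nu(x_\nu)\in\mathbb R^{P_\nu}$ hold the coordinates of the orthogonal projection of $\varphi^\nu(x_\nu)$ onto their span, extended by zero. Set $f_\nu=A_\nu^{\mathsf T}a^\nu$.
> 5. For each interior node $\alpha$ with sons $\beta,\gamma$, by decreasing level, set
> $$f_\alpha(x_\alpha)_j=\big(R_\beta f_\beta(x_\beta)\big)^{\mathsf T}\,u(P_\beta,P_\gamma,j)\,\big(R_\gamma f_\gamma(x_\gamma)\big),\qquad j\in J_\alpha.$$
> 6. Return $u^\star=f_D$.

A set $J_\alpha$ may be empty, in which case $R_\alpha=0$. Each $f_\alpha$ has at most $r$ components. These belong to $V_\nu$ at a leaf, and are bilinear in $(f_\beta,f_\gamma)$ at an interior node. Hence $u^\star\in\mathcal T_r^T(V)$.

### 3.3 Error analysis

The results of this subsection are proved in Appendices B.3 and B.4.

**Theorem 3.2.** *Let $\mu\in\mathcal M(L)$. Algorithm 1 uses at most $drN^2$ evaluations of $u$ and a number of arithmetic operations polynomial in $N$. Suppose that some $v\in\mathcal T_r^T(V)$ satisfies*
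$$\mu(|u-v|>\eta)\le\frac{\delta}{2dN^{h+1}}.\tag{5}$$
*Then, with probability at least $1-\delta$,*
$$|u(X)-u^\star(X)|\le3s^{b+1}\big(301r^{b+6}\big)^h\eta .$$

**Corollary 3.3.** *Let $\mu\in\mathcal M(L)$ and $\varepsilon>e_p(u)$, and take $\eta=(2dN^{h+1}/\delta)^{1/p}\varepsilon$. With probability at least $1-\delta$,*
$$|u(X)-u^\star(X)|\le\begin{cases}N^{3h+2}\,\varepsilon&\text{if }p=2,\\ N^3\,(301r^{b+6})^h\,\varepsilon&\text{if }p=h+1.\end{cases}$$

For fixed $L$ and $h=O(\log d)$, the first constant is quasi-polynomial. The second is polynomial if, in addition, $r$ is bounded. Deep trees can be handled by the following standard changes of format.

**Lemma 3.4.** *For every binary tree $T$, one can compute in polynomial time:*

1. *a binary tree $T'$ of depth at most $4\log_2d$ such that $\mathcal T_r^T(V)\subset\mathcal T_{r^2}^{T'}(V)$;*
2. *an ordering of the variables in which every element of $\mathcal T_r^T(V)$ is a tensor train with ranks at most $r^{\lfloor\log_2d\rfloor}$.*

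## 4. A polynomial constant for tensor trains

We now remove the exponential dependence on the depth. In this section, we compare $u$ with the $v\in V$ that satisfy (1) for $\alpha=\{1,\dots,k\}$, $1\le k<d$. We call them tensor trains of rank $r$, and $e_2(u)$ refers to this class.

### 4.1 Description of the algorithm

In Algorithm 1, each node may amplify the errors of its sons. Here the coefficient vectors of all nodes are chosen together, at each point where the surrogate is evaluated, so that the errors only add up. The use of a convex program over bounded coefficient vectors for this purpose comes from [12].

> **Algorithm 2. Construction and evaluation of a surrogate**
>
> **Inputs:** $u$, a centre $Z$, the maps $\varphi^\nu$, $r$, $\delta$.
>
> **Construction.** For $1\le k<d$, draw local samples $P_k$ on $\{1,\dots,k\}$ and $S_k$ on $\{k+1,\dots,d\}$. For $1\le k\le d$, draw a local sample $Q_k$ on $\{k\}$. Let $P_0$ and $S_d$ consist of the empty tuple. Store $A_k=u(P_k,S_k)$ for $1\le k<d$, and $u(P_{k-1},Q_k,S_k)$ for $1\le k\le d$.
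>
> **Evaluation at $x$.**
>
> 1. For each $k$, find $a^k$ of least $\ell^1$ norm such that $\varphi^k(x_k)=\sum_{t\in Q_k}a^k_t\varphi^k(t)$. Return $0$ if one of these systems has no solution.
> 2. Form the matrices $C_k=\sum_{t\in Q_k}a^k_t\,u(P_{k-1},t,S_k)$.
> 3. With $c_0=1$, find $c_1,\dots,c_{d-1}\in\mathbb R^N$ that minimize
> $$\max_{1\le k<d}\|c_{k-1}^{\mathsf T}C_k-c_k^{\mathsf T}A_k\|_\infty\quad\text{subject to}\quad\|c_k\|_1\le B.\tag{6}$$
> 4. Return $u^\star(x)=c_{d-1}^{\mathsf T}C_d$.

Ties are broken lexicographically. Evaluating $u^\star$ requires $d+1$ linear programs of size polynomial in $N$, and no further call to $u$. No tolerance has to be supplied. The evaluation points do not depend on $u$, so they can be processed in parallel.

### 4.2 Error analysis

**Theorem 4.1.** *Let $\mu\in\mathcal M(L)$. Algorithm 2 uses fewer than $2dN^3$ evaluations of $u$. Suppose that $\eta\ge0$ and a tensor train $v$ of rank $r$ satisfy*
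$$\mu(|u-v|>\eta)\le\frac{\delta}{4dN^3}.\tag{7}$$
*Then, with probability at least $1-\delta$,*
$$|u(X)-u^\star(X)|\le4d\,(r^2m)^b\,\eta .$$

The factor is linear in $d$. For fixed $L$, condition (7) allows $u$ to take arbitrary values on a set of inverse polynomial measure.

**Corollary 4.2.** *Let $\mu\in\mathcal M(L)$. For every $u\in L^2_\mu$,*
$$\mathbb P\big(|u(X)-u^\star(X)|>N^5e_2(u)\big)\le\delta.$$
*If $|u|\le1$ and $\bar u$ denotes $u^\star$ clipped to $[-1,1]$, then*
$$\mathbb E\big(\|u-\bar u\|^2_{L^2_\mu}\big)\le N^{10}e_2(u)^2+4\delta.$$
*Both statements also hold for the best error in $\mathcal T_r^T(V)$, for any binary tree $T$, after reordering the variables and replacing $r$ by $r^{\lfloor\log_2d\rfloor}\le d^{\log_2r}$ in (4).*

The proofs are in Appendix B.5.

## 5. Limits of active learning

### 5.1 The exceptional event

A bound $\mathbb E(\|u-u^\star\|_{L^2_\mu}^2)\le Ce_2(u)^2$ for all $u$ is impossible at polynomial cost, even for independent inputs. Take the uniform measure on $\{0,1\}^d$ and let $V$ contain all functions. The zero function and the indicators of points have ranks at most one, so such a bound forces their exact recovery almost surely. With fewer than $2^d$ evaluations, an algorithm applied to $u=0$ misses some point with positive probability. It then also returns $0$ for the indicator of that point.

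### 5.2 The strength of the dependence

We use the assumption that there are pseudorandom functions computable by Boolean circuits of bounded fan-in and logarithmic depth. It follows, for instance, from the decisional Diffie–Hellman assumption [18].

**Theorem 5.1.** *Under this assumption, no randomized algorithm running in time polynomial in $d$ and $L$ can, given a description of $\mu\in\mathcal M(L)$ and evaluations of $u$, always produce a circuit $u^\star$ such that*
$$\mathbb P\big(|u(X)-u^\star(X)|>2^de_2(u)\big)\le1/10.$$
*This holds already for tensor trains with $r=5$ and $m=2$, linear maps $\Psi$, and functions $u:\{-1,0,1\}^d\to\{0,1\}$.*

The proof, in Appendix B.6, adapts the duplication of variables used to prove that automata are hard to learn [16].

## 6. Conclusions

For measures in $\mathcal M(L)$ with $L$ fixed, low-rank structure can be learned at polynomial cost from evaluations in one random product component. For tensor trains, and for all binary trees at bounded rank, the error is within a polynomial factor of the best $L^2_\mu$ error outside an event of prescribed probability.

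The exponents are large, and we make no claim about practical efficiency. Three questions remain open here. The first is whether, for these measures, a polynomial $L^2$ constant can be achieved with an output that is itself a tensor network. The second is whether the cost and the constant can be polynomial in both $r$ and $d$ on every tree. The third is whether the Gaussian smoothing can be dropped for strongly log-concave inputs.

## Appendix A. Selection of columns

We prove Lemma 3.1. Let $\varrho=\operatorname{rank}M$ and $k=\min(r,\varrho)$. We may assume $k\ge1$.

Gaussian elimination with complete pivoting gives $M=\sum_{j\le\varrho}\tau_jy_jz_j^{\mathsf T}$, with $\|y_j\|_\infty,\|z_j\|_\infty\le1$ and $|\tau_{j+1}|\le2|\tau_j|$. The first $k$ pivots define a submatrix $A$ with $|\det A|=|\tau_1\cdots\tau_k|$. By the Cauchy–Binet formula, every $k\times k$ minor of $M$ has modulus at most $2^\varrho(k!)^22^{\varrho k}|\det A|$.

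As long as replacing at most one row and at most one column of $A$ more than doubles $|\det A|$, make such a replacement. The preceding bound shows that this stops after polynomially many steps. Let $I$ and $J$ be the final rows and columns, and set $W=A^{-1}M(I,\cdot)$. Cramer's rule gives $\|W\|_{\max}\le2$.

If $k=\varrho$, then $M=M_JW$. Otherwise $k=r$. Let $\sigma$ be a nonzero entry of $M-M_JW$, and let $\widehat A$ be $A$ bordered by the corresponding row and column. Then $|\det\widehat A|=|\sigma\det A|$. Every cofactor of $\widehat A$ has modulus at most $2|\det A|$, so $\|\widehat A^{-1}\|_{\max}\le2/|\sigma|$.

Suppose that $\operatorname{rank}M'\le r$ and $\|M-M'\|_{\max}=\eta$. The submatrix $\widehat A'$ of $M'$ in the same position is singular. Hence
$$1\le\|\widehat A^{-1}\|_{\infty\to\infty}\|\widehat A-\widehat A'\|_{\infty\to\infty}\le2(r+1)^2\eta/|\sigma|.\qquad\square$$

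## Appendix B. Proofs

### B.1 Proof of Proposition 2.2

Let $\Phi$ be the standard Gaussian distribution function. For item 2, let $\Sigma$ be the correlation matrix and $\lambda_0$ its smallest eigenvalue. With $\Psi(g)=(\Sigma/\lambda_0-I)^{1/2}g$, the vector $\sqrt{\lambda_0}\,Y$ has law $\mathcal N(0,\Sigma)$. Take for $\chi_\nu$ the $\nu$-th quantile function composed with $y\mapsto\Phi(\sqrt{\lambda_0}y)$. Item 1 is the case $\Sigma=I$.

Caffarelli's theorem [6] states that a density $e^{-W}$ with $\nabla^2W\succeq aI$ is the image of the standard Gaussian measure under an $a^{-1/2}$-Lipschitz map. Dividing this map by $\sigma$ and taking $\chi_\nu(y)=\sigma y$ gives item 3.

For item 4 we use the Hubbard–Stratonovich decomposition, as in [4]. Adding a multiple of the identity to $\Gamma$ does not change $\mu$, so we assume $0\prec\Gamma\preceq\lambda I$. Let $H=\Gamma X+\Gamma^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector. The joint density of $(X,H)$ at $(x,y)$ is proportional to
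$$\exp\big(-\tfrac12y^{\mathsf T}\Gamma^{-1}y+(y+w)^{\mathsf T}x\big).$$
Given $H$, the spins are therefore independent, with $\mathbb P(X_\nu=1\mid H)=p(H_\nu+w_\nu)$ and $p=(1+\tanh)/2$. The negative log-density of $H$ has Hessian at least $\Gamma^{-1}-I\succeq(1/\lambda-1)I$. So $H$ has the law of $\Psi_0(g)$ for a map $\Psi_0$ with squared Lipschitz constant at most $\lambda/(1-\lambda)$.

Put $\psi=\Phi^{-1}\circ p$. The function $\Phi'\circ\Phi^{-1}$ is concave on $[0,1]$, vanishes at the endpoints and equals $(2\pi)^{-1/2}$ at $1/2$. Thus
$$\psi'=\frac{2p(1-p)}{\Phi'(\Phi^{-1}(p))}\le\frac{2p(1-p)\sqrt{2\pi}}{2\min(p,1-p)}\le\sqrt{2\pi}.$$
Take $\Psi=\psi(\Psi_0+w)$, applied coordinatewise, and $\chi_\nu=\operatorname{sign}$. Since $\mathbb P(\psi(t)+G_\nu>0)=p(t)$, the resulting vector has law $\mu$. A centre is obtained from a sample of $\mu$ as $\psi(H+w)+\frac12G'$. $\square$

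### B.2 Proof of Theorem 2.3

After composing $F$ with the maps $\chi_\nu$ and the projection onto $\alpha$, we may assume that $F$ is defined on $\mathbb R^d$, that $X=Y$, and that $p^i=Z+\frac{\sqrt3}2G^i$ with independent standard Gaussian vectors $G^i$. We begin with a classical leave-one-out argument.

**Lemma B.1.** *Let $a_0,\dots,a_j$ be exchangeable random vectors in $\mathbb R^k$. With probability at least $1-k/(j+1)$, the vector $a_0$ is a combination of at most $k$ of the others, with coefficients in $[-1,1]$.*

*Proof.* For each realization, choose among the vectors a basis of their span with maximal volume. By Cramer's rule, every vector outside this basis has the stated property. So at most $k$ of the $j+1$ indices fail. By exchangeability, all indices fail with the same probability. $\square$

For $z\in\mathbb R^d$ and $a\in\mathbb R^k$, define
$$\|a\|_z=\min\Big\{\|c\|_1:\ a=\sum_{i=1}^Nc_iF\big(z+\tfrac{\sqrt3}2G^i\big)\Big\},$$
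with the value $+\infty$ if there is no such $c$. This function of $a$ is subadditive and absolutely homogeneous. For a law $\pi$ on $\mathbb R^d\times\mathbb R^d$, set
$$\omega(\pi,t)=\mathbb P\big(\|F(U)\|_W>t\big),$$
where $(U,W)\sim\pi$ is independent of $G^1,\dots,G^N$.

Write $\pi\to\pi'$ if there are random vectors $W,U_0,U_1,\dots$ such that

- the sequence $(U_i)_{i\ge0}$ is exchangeable;
- $(U_i,W)\sim\pi$ for every $i\ge1$;
- $(U_0,W)\sim\pi'$.

The sequence is not required to be exchangeable conditionally on $W$.

**Lemma B.2.** *If $\pi\to\pi'$, then $\omega(\pi',kt)\le2\sqrt{k\,\omega(\pi,t)}$ for every $t>0$.*

*Proof.* Take $W,U_0,U_1,\dots$ independent of the $G^i$. Suppose that the conclusion of Lemma B.1 holds for $F(U_0),\dots,F(U_j)$, and that $\|F(U_i)\|_W\le t$ for $1\le i\le j$. Then $\|F(U_0)\|_W\le kt$. Hence, for every $j\ge0$,
$$\omega(\pi',kt)\le\frac k{j+1}+j\,\omega(\pi,t).$$
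Choose $j=\lfloor\sqrt{k/\omega(\pi,t)}\rfloor$, or let $j\to\infty$ if $\omega(\pi,t)=0$. $\square$

Let $g,\tilde g,G,G'$ be independent standard Gaussian vectors, and set $g_\rho=\rho g+\sqrt{1-\rho^2}\,\tilde g$. Define
$$\pi_\rho=\operatorname{law}\big(\Psi(g)+G,\ \Psi(g_\rho)+\tfrac12G'\big),\qquad \pi_*=\operatorname{law}\big(Z+\tfrac{\sqrt3}2G,\ Z\big),$$
where $G$ is independent of $Z$. Thus $\pi_*$ is the joint law of a local point and its centre, and $\pi_0$ is the joint law of the test point and the centre. Put $\theta=4/q$, so that $\theta\le1$ and $\theta L^2\le\frac12$.

We need the following form of the superposition principle ([11] and [24, Theorem 2.5]).

> Let $a(t,\xi)$ be a bounded Borel function on $[0,1]\times\mathbb R^{2d}$ with values in the positive semidefinite matrices. Let $(\Lambda_t)$ be a weakly continuous family of probability measures such that, for all $f\in C_c^\infty(\mathbb R^{2d})$ and $t\in[0,1]$,
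> $$\int f\,d\Lambda_t-\int f\,d\Lambda_0=\frac12\int_0^t\!\!\int\operatorname{tr}\big(a(\tau,\cdot)\nabla^2f\big)\,d\Lambda_\tau\,d\tau.\tag{8}$$
> Then there is a continuous process with $\xi_t\sim\Lambda_t$ for every $t$, such that $\xi_t-\xi_0$ is a martingale in the filtration of $\xi$, with quadratic covariation $\int_0^ta(\tau,\xi_\tau)\,d\tau$.

**Lemma B.3.** *We have $\pi_*\to\pi_1$ and $\pi_1\to\pi_{1-\theta}$. Moreover, $\pi_\rho\to\pi_{2\rho-1}$ for $\frac12\le\rho\le1$.*

*Proof.* **First relation.** Let $A=\frac12(G+G')$ and $\zeta_0=\frac12(G-G')$. These vectors are independent, with law $\mathcal N(0,\frac12I)$. Let $\zeta_1,\zeta_2,\dots$ be further independent vectors with this law, and set
$$U_i=\Psi(g)+A+\zeta_i,\qquad W=\Psi(g)+\tfrac12G'.$$
The $U_i$ are exchangeable. Since $U_0=\Psi(g)+G$, we have $(U_0,W)\sim\pi_1$. For $i\ge1$, the difference $U_i-W=\frac12G+\zeta_i$ has law $\mathcal N(0,\frac34I)$ and is independent of $W$. So $(U_i,W)\sim\pi_*$.

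**Second relation.** We show that decorrelating the latent vectors has the same effect on the law as suitably coupling the two noises. For $t\in[0,1]$, let $\Lambda_t$ be the law of
$$\Xi_t=\big(\Psi(g)+\sqrt t\,G,\ \Psi(g_{1-\theta t})+\tfrac12\sqrt t\,G'\big).$$
This family is weakly continuous, and $\Lambda_1=\pi_{1-\theta}$. For $f=f(y,z)$ in $C_c^\infty(\mathbb R^{2d})$, put
$$H(t,\rho)=\mathbb Ef\big(\Psi(g)+\sqrt t\,G,\ \Psi(g_\rho)+\tfrac12\sqrt t\,G'\big).$$
For $t>0$ and $|\rho|<1$,
$$\partial_tH=\mathbb E\big(\tfrac12\Delta_yf+\tfrac18\Delta_zf\big),\qquad \partial_\rho H=\mathbb E\Big(\sum_{i,j}\Theta_{ij}\,\partial_{y_i}\partial_{z_j}f\Big),\tag{9}$$
where $\Theta=D\Psi(g)\,D\Psi(g_\rho)^{\mathsf T}$ is defined almost surely and has operator norm at most $L^2$.

The first identity is the heat equation. For the second, the density $\gamma_\rho(x,x')$ of $(g,g_\rho)$ satisfies $\partial_\rho\gamma_\rho=\sum_l\partial_{x_l}\partial_{x'_l}\gamma_\rho$. Integrate by parts once in $x_l$ and once in $x'_l$. Each time, the integrand is bounded and Lipschitz in the variable concerned. Both derivatives in (9) are bounded and continuous for $t>0$ and $|\rho|<1$, and $H$ is continuous up to the boundary.

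Regard $t$ as an independent uniform variable on $[0,1]$, and take $\rho=1-\theta t$. Let $C(t,\xi)$ be a Borel version of the conditional expectation of $\Theta$ given $t$ and $\Xi_t=\xi$, chosen with operator norm at most $L^2$. Define
$$a(t,\xi)=\begin{pmatrix}I&-\theta C(t,\xi)\\-\theta C(t,\xi)^{\mathsf T}&\frac14I\end{pmatrix}.$$
Since $\theta L^2\le\frac12$, its quadratic form at $(y,z)$ is at least $(\|y\|_2-\frac12\|z\|_2)^2\ge0$. Differentiating $H(t,1-\theta t)$ by means of (9) and integrating gives (8).

Let $\xi_t=(y_t,z_t)$ be the process given by the superposition principle. Almost surely $y_0=z_0=:S$, and $S$ has the law of $\Psi(g)$. The diagonal blocks of $a$ are constant. By Lévy's characterization, each of $y_t-S$ and $2(z_t-S)$ is therefore a standard Brownian motion in the filtration of $\xi$. In particular, each of them, taken separately, is independent of $S$.

Set $U_0=y_1$ and $W=z_1$. For $i\ge1$, set $U_i=S+\zeta_i$, with independent standard Gaussian vectors $\zeta_i$ that are also independent of $\xi$. Given $S$, the vectors $U_0,U_1,\dots$ are independent with law $\mathcal N(S,I)$, so they are exchangeable. We have $(U_0,W)\sim\Lambda_1=\pi_{1-\theta}$. For $i\ge1$, the vectors $S$, $\zeta_i$ and $2(z_1-S)$ are independent, so $(U_i,W)\sim\pi_1$.

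**Third relation.** Let $A,\zeta_0,\zeta_1,\dots\in\mathbb R^n$ and $G',G_0,G_1,\dots\in\mathbb R^d$ be independent standard Gaussian vectors. Set
$$U_i=\Psi\big(\sqrt\rho\,A+\sqrt{1-\rho}\,\zeta_i\big)+G_i,\qquad W=\Psi\big(\sqrt\rho\,A-\sqrt{1-\rho}\,\zeta_0\big)+\tfrac12G'.$$
The $U_i$ are exchangeable. The arguments of $\Psi$ in $U_i$ and $W$ are standard Gaussian vectors, with cross-covariance $\rho I$ if $i\ge1$ and $(2\rho-1)I$ if $i=0$. $\square$

**End of the proof of Theorem 2.3.** Since $1/\theta$ is a power of two, Lemma B.3 gives a chain
$$\pi_*\to\pi_1\to\pi_{1-\theta}\to\pi_{1-2\theta}\to\pi_{1-4\theta}\to\dots\to\pi_0,$$
stopped when it reaches $\pi_0$. It has $2+\log_2(1/\theta)=\log_2q$ arrows.

Lemma B.1, applied to the local sample and one further local point, gives $\omega(\pi_*,k)\le k/(N+1)\le4k/N$. By Lemma B.2, each arrow turns a bound $4k\epsilon$ at threshold $t$ into the bound $4k\sqrt\epsilon$ at threshold $kt$. Therefore
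$$\omega(\pi_0,k^{1+\log_2q})\le4kN^{-1/q}.\qquad\square$$

### B.3 Proof of Theorem 3.2 and Corollary 3.3

There are $d-1$ tables, each with at most $rN^2$ entries. The operation count follows from Lemma 3.1.

**The favourable event.** Each point of the table at $\alpha$ is assembled from $l(\alpha)+2\le h+1$ local samples on the blocks of a fixed partition of $D$. Whatever columns are selected, all evaluated points thus belong to a family of at most $(d-1)N^{h+1}$ points, each of law $\mu$. By (5), with probability at least $1-\delta/2$, we have $|u-v|\le\eta$ at all these points and at $X$.

Apply Theorem 2.3 to the factors $(v_k^\alpha)_{k\le r}$ in (1) for each node $\alpha\ne D$, and to $\varphi^\nu$ for each leaf. These are fewer than $3d$ applications. With probability at least $1-\delta/2$, writing $x=X$, we obtain vectors $c^\alpha$ such that
$$v(x_\alpha,\cdot)=\sum_{p\in P_\alpha}c_p^\alpha\,v(p,\cdot),\qquad\|c^\alpha\|_1\le B,\tag{10}$$
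and each $\varphi^\nu(x_\nu)$ is a combination of the $\varphi^\nu(p)$ with coefficients of $\ell^1$ norm at most $m^b$.

On the intersection of these two events, we prove by induction that
$$\|f_\alpha(x_\alpha)-v(x_\alpha,J_\alpha)\|_\infty\le E_\alpha.\tag{11}$$

**Leaves.** By the spanner property, $a^\nu(x_\nu)$ has at most $m$ nonzero entries, each of modulus at most $2m^b$. It reproduces $\varphi^\nu(x_\nu)$ exactly, so $v(x_\nu,\cdot)=\sum_pa_p^\nu v(p,\cdot)$. The left side of (11) is then at most $2m^{b+1}\eta\le E_\nu$.

**The maps $R_\beta$.** Suppose that (11) holds at a node $\beta\ne D$. Write $E=E_\beta$ and $f=f_\beta(x_\beta)$, and note that $B\eta\le E$. By (10) and (11),
$$\|f-A_\beta^{\mathsf T}c^\beta\|_\infty\le E+B\eta\le2E.$$
So $f$ is a combination of the vectors listed in step 3, with coefficients of $\ell^1$ norm at most $1+r$. Its coordinates in the spanner have modulus at most $2(1+r)\le4r$. For $\hat c^\beta=R_\beta f$, it follows that
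$$\|\hat c^\beta\|_1\le4r^2B,\qquad\|f-A_\beta^{\mathsf T}\hat c^\beta\|_\infty\le8rE.$$
Hence $\Delta^\beta=\hat c^\beta-c^\beta$ satisfies $\|\Delta^\beta\|_1\le5r^2B$ and $\|A_\beta^{\mathsf T}\Delta^\beta\|_\infty\le10rE$.

The matrix $M_\beta$ is entrywise within $\eta$ of a matrix of values of $v$, which has rank at most $r$. Lemma 3.1 gives $\|M_\beta-A_\beta W\|_{\max}\le8r^2\eta$, where $W$ has at most $r$ rows and $\|W\|_{\max}\le2$. Therefore
$$\|M_\beta^{\mathsf T}\Delta^\beta\|_\infty\le2r\cdot10rE+5r^2B\cdot8r^2\eta\le60r^4E.\tag{12}$$

**Interior nodes.** Suppose that (11) holds at the sons $\beta,\gamma$ of $\alpha$, and write $E=E_\beta=E_\gamma$. Fix $j\in J_\alpha$ and let $M=u(P_\beta,P_\gamma,j)$. By (10),
$$|(c^\beta)^{\mathsf T}Mc^\gamma-v(x_\alpha,j)|\le B^2\eta\le BE.$$
Moreover,
$$f_\alpha(x_\alpha)_j-(c^\beta)^{\mathsf T}Mc^\gamma=(\Delta^\beta)^{\mathsf T}M\hat c^\gamma+(c^\beta)^{\mathsf T}M\Delta^\gamma.$$
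The columns of $M$ are columns of $M_\beta$, and its rows are columns of $M_\gamma$. By (12), the total error is at most
$$(240r^6+60r^4+1)BE\le KE=E_\alpha.$$
This proves (11). At the root, $|u^\star(x)-u(x)|\le E_D+\eta\le3s^{b+1}K^h\eta$, which proves the theorem.

**The corollary.** Choose $v$ with $\|u-v\|_{L^p_\mu}\le\varepsilon$. Markov's inequality gives (5). The stated constants follow from $2d/\delta\le N$, $3s^{b+1}\le N$ and $301r^{b+6}\le N^{5/2}$. These hold by (4), because $q\ge4$ and $b\le q-1$. $\square$

### B.4 Proof of Lemma 3.4

The least $r$ in (1) is the same for $\alpha$ and $\alpha^c$, and is submultiplicative under disjoint unions [15]. For nodes $\beta\subsetneq\alpha$, the set $\alpha\setminus\beta$ therefore has rank at most $r^2$. We build $T'$ from such sets and from nodes of $T$, omitting empty pieces.

Let $\gamma$ be an interior node, and let $\gamma'\subset\gamma$ be a minimal node with $|\gamma'|>|\gamma|/2$. Split $\gamma$ into $\gamma\setminus\gamma'$ and $\gamma'$, and split $\gamma'$ into its sons. The three resulting pieces have size at most $|\gamma|/2$.

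For a set $A=\alpha\setminus\beta$, consider the path $\alpha=\alpha_0\supset\dots\supset\alpha_k=\beta$. Choose $j$ such that both $\alpha\setminus\alpha_{j-1}$ and $\alpha_j\setminus\beta$ have size at most $|A|/2$. Split off these two sets in turn. What remains is the node $\alpha_{j-1}\setminus\alpha_j$, which is a leaf or is treated as above. Sizes are thus halved within four levels, which proves item 1.

For item 2, order the leaves by a depth-first traversal that visits the larger son first. The leaves that precede $\nu$ form a disjoint union of nodes, one for each step to a second son on the path from the root to $\nu$. Each such step at least halves the size, so there are at most $\lfloor\log_2d\rfloor$ of them. $\square$

### B.5 Proof of Theorem 4.1 and Corollary 4.2

Together with $X$, there are at most $dN^3+(d-1)N^2+1\le2dN^3$ points, each of law $\mu$. By (7), we have $|u-v|\le\eta$ at all of them with probability at least $1-\delta/2$.

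Apply Theorem 2.3 to the left and right factors of $v$ at each of the $d-1$ cuts, and to each $\varphi^k$. Write $x=X$. With probability at least $1-\delta/2$, step 1 succeeds with $\|a^k\|_1\le m^b$, and there are vectors $\bar c_k$ and $\bar a_k$ of $\ell^1$ norm at most $B$ such that
$$v(x_{\le k},\cdot)=\bar c_k^{\mathsf T}v(P_k,\cdot),\qquad v(\cdot,x_{>k})=v(\cdot,S_k)\,\bar a_k,\qquad 1\le k<d.\tag{13}$$
We work on the intersection of these two events. Since $v\in V$,
$$\|C_k-v(P_{k-1},x_k,S_k)\|_{\max}\le m^b\eta.\tag{14}$$

For any feasible $c=(c_k)$ in (6) and $1\le k<d$, define
$$w_k^c(y)=c_{k-1}^{\mathsf T}v(P_{k-1},x_k,y)-c_k^{\mathsf T}v(P_k,y).$$
By (14), the vector $w_k^c(S_k)$ differs from the $k$-th residual in (6) by at most $2Bm^b\eta$ in each entry. By (13), $w_k^{\bar c}$ vanishes identically, where $\bar c_0=1$. So the optimal value of (6) is at most $2Bm^b\eta$, and the minimizer $c$ satisfies
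$$\|w_k^c(S_k)\|_\infty\le4Bm^b\eta.$$
The second identity in (13) gives $w_k^c(x_{>k})=w_k^c(S_k)\,\bar a_k$. Hence $|w_k^c(x_{>k})|\le4B^2m^b\eta$.

Now put $t_k=c_k^{\mathsf T}v(P_k,x_{>k})$ for $0\le k<d$. Then $t_0=v(x)$ and $t_{k-1}-t_k=w_k^c(x_{>k})$. By (14), $|u^\star(x)-t_{d-1}|\le Bm^b\eta$. Summing,
$$|u(x)-u^\star(x)|\le\eta+4(d-1)B^2m^b\eta+Bm^b\eta\le4d(r^2m)^b\eta.$$
This proves the theorem.

For the corollary, let $\varepsilon>e_2(u)$ and $\eta=(4dN^3/\delta)^{1/2}\varepsilon$. Markov's inequality gives (7) for some $v$. Since $(r^2m)^b\le N^3$ and $8d^{3/2}\delta^{-1/2}\le N^{1/2}$, the error bound is at most $N^5\varepsilon$. The algorithm does not depend on $\varepsilon$, so we may let $\varepsilon$ decrease to $e_2(u)$.

If $|u|\le1$, clipping does not increase the error and bounds it by $2$. This gives the estimate in expectation. The last assertion follows from item 2 of Lemma 3.4. $\square$

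### B.6 Proof of Theorem 5.1

Let $f:\{-1,1\}^n\to\{0,1\}$ be a member of the pseudorandom family. By Barrington's theorem [3], it is computed by a permutation branching program of width five and polynomial length. After inserting identity matrices, we may assume that the program reads the variables cyclically. Thus
$$f(\sigma)=\mathbf e_1^{\mathsf T}M_1(\sigma_{i(1)})\cdots M_d(\sigma_{i(d)})\,\mathbf e_1,$$
where the $M_\nu(\pm1)$ are $5\times5$ permutation matrices and $n\le d\le n^{O(1)}$. Neither $d$ nor the indices $i(\nu)$ depend on the key.

Define $\mu$ by
$$\Psi_\nu(g)=d^4g_{i(\nu)},\qquad\chi_\nu(y)=\operatorname{sign}(y)\,\mathbf 1_{|y|>d}.$$
Then $\mu\in\mathcal M(d^5)$. Call $x$ *valid* if there is $\sigma\in\{-1,1\}^n$ with $x_\nu=\sigma_{i(\nu)}$ for all $\nu$. Set $u(x)=f(\sigma)$ at valid points and $u(x)=0$ elsewhere. An evaluation of $u$ requires at most one query to $f$.

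Let $V_\nu$ be spanned by the indicators of $1$ and $-1$. With $M_\nu(0)=0$, the function
$$v(x)=\mathbf e_1^{\mathsf T}M_1(x_1)\cdots M_d(x_d)\,\mathbf e_1$$
is a tensor train of rank five in $V$, with values in $\{0,1\}$. It can differ from $u$ only when two copies of the same variable have opposite nonzero signs. This forces $|G_\nu|>d$ for some $\nu$. Hence $e_2(u)^2\le2de^{-d^2/2}$, and $2^de_2(u)<1/2$ for large $n$.

The point $X$ is valid whenever all $|g_i|>2d^{-3}$ and all $|G_\nu|\le d$. This has probability $1-o(1)$. By symmetry, the vector $\sigma$ encoded by a valid $X$ is uniformly distributed.

Suppose that the algorithm exists. Given oracle access to a function $f$, run it on the corresponding $u$, stopping at its polynomial time bound. Then draw an independent $X$, which can be done in polynomial time up to total variation error $o(1)$. Accept if $X$ is valid and $u^\star(X)$ rounds to $f(\sigma)$.

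If $f$ belongs to the pseudorandom family, this test accepts with probability at least $9/10-o(1)$. If $f$ is a uniformly random function, the learner has queried $\sigma$ with probability $o(1)$, so the test accepts with probability at most $1/2+o(1)$. This contradicts pseudorandomness. $\square$
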